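\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ck}{C_{\mathrm{key}}}
\newcommand{\Cm}{C_{\mathrm{msg}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\ld}{\mathrm{ld}}

\begin{document}
\title{The Secret-Key Capacity of Degraded Wiretap Channels with Noncausal Transmitter State Information Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider secret-key agreement without public discussion over a finite-alphabet memoryless wiretap channel whose i.i.d.\ state is known noncausally to the transmitter. We show that no algorithm, given such a channel, can approximate its secret-key capacity to within one bit, or to within any other fixed number of bits. This holds even if the channel is physically degraded, with the eavesdropper's output a deterministic function of the receiver's output. The same is true of the secret-message capacity. More precisely, it is undecidable whether the upper bound of Khisti, Diggavi and Wornell is within $1/A$ bits of capacity or at least $A$ bits above it, for any fixed $A\ge2$. Consequently every fixed finite-letter version of their lower bound falls short of capacity by arbitrarily many bits on some degraded channels. The alphabets in the construction are finite but not uniformly bounded. The main step is a converse showing that any nearly optimal code must organize the channel uses into a simplicial complex with prescribed local structure.
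\end{abstract}

\section{Introduction}
Two terminals with correlated observations can distill a key that is hidden from an eavesdropper~\cite{maurer,ac}. Khisti, Diggavi and Wornell~\cite{kdw} asked for the largest key rate when there is no public discussion and the terminals are connected by a wiretap channel whose state the sender knows in advance. The channel then has two jobs: it supplies the correlation, and it carries the information needed to exploit it. They gave a lower and an upper bound, showed that these are within half a bit for a degraded Gaussian model, and found the capacity when the receiver also knows the state. The general case was left open.

The companion problem of sending a secret message was studied in~\cite{mvl,cv}, and constant-gap results for degraded Gaussian channels appear in~\cite{elhalabi}. Superposition schemes that improve the rates for non-degraded channels were developed in~\cite{per,gcp,bunin}. Causal state information is treated in~\cite{chia,hs}.

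Degraded channels are the natural place to look for a complete answer. Without a state they are covered by Wyner's theorem~\cite{wyner}. Without secrecy, the Gelfand--Pinsker theorem~\cite{gp} applies. With both features, the upper bound of~\cite{kdw} is attained as soon as a public link of sufficient rate is added. All that remains is to determine how much is lost without that link.

In the present work we show that this loss cannot be computed, even roughly. The result applies to keys and to messages. It rules out a computable capacity formula for degraded channels, and hence also for the general model of~\cite{kdw}.

Undecidability is known for channels with memory~\cite{epg} and for network coding~\cite{li}. Recent work treats memoryless networks; see~\cite{gaussnet}, which also reports results of Peng on relay and interference channels. Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests~\cite{bclv,bcv}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mipre}. This circle of results has already been applied to quantum capacities~\cite{bmz,quantum}. The contribution here is a way to enforce such tests with one sender and one receiver, when the eavesdropper sees nothing that the receiver does not.

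\section{Problem Statement}
\subsection{Channel Model}
A channel consists of finite alphabets, a state distribution $p_S$ and a transition law $p_{Y,Z|X,S}$. The state sequence $S^n$ is i.i.d.\ and is given to the sender before transmission. The channel is memoryless. The receiver observes $Y^n$ and the eavesdropper observes $Z^n$.

Let $\cD$ be the class of channels in which all probabilities are rational and $Z$ is a deterministic function of $Y$. These channels are physically degraded, and each is specified by a finite table. Logarithms are to base two.

\subsection{Secret-Key Capacity}
The sender draws a private random variable $M$ independent of $S^n$. It computes the input $X^n$ and a key $\kappa$ from $(M,S^n)$, and the receiver computes $\hat\kappa$ from $Y^n$. As usual the key alphabet has size $2^{O(n)}$. Every conditional law of $(\kappa,X^n)$ given $S^n$ arises in this way with a finite-valued $M$. A rate $R$ is achievable if
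\[
\Pr(\hat\kappa\ne\kappa)\to0,\quad H(\kappa)\ge nR-o(n),\quad I(\kappa;Z^n)=o(n).
\]
The supremum of achievable rates is $\Ck$. The secret-message capacity $\Cm$ is defined in the same way, with $\kappa$ required to be uniform and independent of $S^n$. Thus $\Cm\le\Ck$.

\subsection{Known Bounds}
For degraded channels, Theorems 1 and 2 of~\cite{kdw} give $R^-\le\Ck\le R^+$, where
\begin{align}
R^-&=\max_{I(U;Y)\ge I(U;S)} I(U;Y)-I(U;Z),\label{eq:lb}\\
R^+&=\max_{p_{X|S}}I(X,S;Y|Z).\label{eq:ub}
\end{align}
Here $U\to(X,S)\to(Y,Z)$ is a Markov chain. For every such $U$ one also has~\cite{cv,gcp}
\begin{equation}
\Cm\ge I(U;Y)-\max\{I(U;S),I(U;Z)\}.\label{eq:msg}
\end{equation}

\section{Main Results}
\subsection{Distance to the Upper Bound}
\begin{thm}\label{thm:main}
There is an algorithm that takes a Turing machine $\TM$ and an integer $A\ge2$ and outputs a finite list of channels in $\cD$, each with its rational value of $R^+$, such that:
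\begin{itemize}
\item[(a)] if $\TM$ halts, some channel in the list satisfies
\[\Ck\ge\Cm\ge R^+-1/A;\]
\item[(b)] if $\TM$ does not halt, every channel in the list satisfies
\[\Cm\le\Ck\le R^+-A.\]
\end{itemize}
\end{thm}

The idea behind the channels is the following. The state of each channel use, or \emph{letter}, contains passwords and payloads. Usually both outputs show a few \emph{mailboxes}, whose contents are chosen by the sender and are locked by the passwords of that letter. Occasionally a letter is \emph{probed}. Its mailboxes are then lost, its passwords are shown to both terminals, and its payloads are shown only to the receiver. These payloads are the only source of secrecy, and the sender does not know which letters are probed.

To approach $R^+$, the sender must convey a common description that pins down whichever payloads are revealed. It can pair two letters, announce the difference of their passwords, and store the payload of each in a mailbox of the other. One announcement then serves two letters. We provide just enough rate for such announcements, and we choose the mailbox sizes so that only certain kinds of letters can be paired. Further passwords, each used in two locks, can be afforded only if the pairs close up into triangles. The converse shows that every nearly optimal code has this structure.

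\subsection{Consequences for Capacity Formulas}
A real function on $\cD$ is \emph{upper semicomputable} if an algorithm, given the channel, lists rationals that decrease to its value. Every computable function has this property.

\begin{corol}\label{cor:approx}
For no finite $B$ is there an upper semicomputable $F$ with $|F-\Ck|\le B$ on all of $\cD$. The same holds for $\Cm$. In particular, no algorithm approximates either capacity on $\cD$ to within $B$ bits.
\end{corol}
\begin{IEEEproof}
Take $A>2B+2$ in Theorem~\ref{thm:main}. Then $\TM$ fails to halt if and only if $F<R^+-B-1$ for every channel in the list. This would make non-halting semidecidable.
\end{IEEEproof}

\begin{corol}
For every $k$ and $B$ there is a channel in $\cD$ whose secret-key capacity exceeds the normalized $k$-letter version of~\eqref{eq:lb} by more than $B$ bits. The same holds for the key rate of~\cite[Thm.~1]{bunin}.
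\end{corol}
\begin{IEEEproof}
The auxiliary alphabets in these bounds have computable size bounds, by the support lemma. Each bound is therefore the maximum of a computable continuous function over a subset of a simplex defined by non-strict inequalities between such functions. Searching finer and finer grids, with the constraints relaxed accordingly, approximates it from above. Now apply Corollary~\ref{cor:approx}.
\end{IEEEproof}

By contrast, revealing the state to the receiver gives a single-letter secret-key capacity for every channel~\cite[Thm.~3]{kdw}.

\section{Construction of the Channels}
\subsection{From Turing Machines to Colored Complexes}
A \emph{subgroup test} consists of a finitely generated free group and finitely many challenges. A challenge is a finite set of group elements together with a family of accepted subsets of it. Given an action of the group on a finite nonempty set, a point \emph{passes} if, in every challenge, the elements fixing the point form an accepted subset. We use the following form of~\cite[Thms.~7.3 and~7.4]{bclv}; the second of those theorems is proved in~\cite{bcv}.

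\begin{prop}[\cite{bclv,bcv}]\label{prop:bclv}
From $\TM$ one can compute a subgroup test and a rational $\gamma_0>0$ with the following properties. If $\TM$ halts, there is a finite action in which every point passes. Otherwise, in every finite action at least a fraction $\gamma_0$ of the points do not pass.
\end{prop}

A \emph{colored complex} is a finite nonempty simplicial complex of dimension at most two with colored vertices, such that each vertex and its neighbors have pairwise distinct colors. The \emph{star} of a vertex consists of its color $c$, called the center, and the family of color sets of the edges and triangles containing it.

\begin{lemma}\label{lem:stars}
From $\TM$ one can compute a finite color set, a list $\Sigma$ of stars and a rational $\gamma>0$ with the following properties. If $\TM$ halts, some colored complex has all its stars in $\Sigma$. Otherwise, in every colored complex at least a fraction $\gamma$ of the vertices have stars outside $\Sigma$.
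\end{lemma}
\begin{IEEEproof}
Let $G$ consist of the generators of the test and their inverses. Let $\cB$ be a ball about the identity, of radius at least one, containing all elements used in challenges. A color is a vector $c=(c_g)_{g\in G\cup\{1\}}$ of \emph{tags} from $\{1,\dots,|\cB|^2\}$. Call a map $\lambda$ from $\cB$ to the colors admissible if
\begin{itemize}
\item[(i)] $\lambda(gw)_1=\lambda(w)_g$ whenever $g\in G$ and $w,gw\in\cB$;
\item[(ii)] $\lambda(w)_1=\lambda(w')_1$ implies $\lambda(w)=\lambda(w')$;
\item[(iii)] $\{w:\lambda(w)=\lambda(1)\}$ meets every challenge in an accepted subset.
\end{itemize}
Put a star in $\Sigma$ if, for some admissible $\lambda$, its center is $\lambda(1)$, its neighbor colors are $\lambda(\cB)\setminus\{\lambda(1)\}$, and it contains every three-element set $\{\lambda(1),\lambda(w),\lambda(gw)\}$ with $g,w$ as in (i).

Suppose all points of a finite action pass. Tag the points greedily so that every set $\cB t$ has distinct tags. Color $t$ by the tags of the points $gt$, $g\in G\cup\{1\}$. Join $t$ to the other points of $\cB t$ and fill in all triangles. The map sending $w$ to the color of $wt$ shows that the star of $t$ is in $\Sigma$.

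Conversely, take any colored complex and call a vertex good if its star is in $\Sigma$. For each good $t$ fix a witness $\lambda_t$. Let $t[w]$ be the vertex of color $\lambda_t(w)$ among $t$ and its neighbors. If $t$ and $s=t[w]$ are good and $gw\in\cB$, then
\begin{equation}
s[g]=t[gw].\label{eq:compose}
\end{equation}
Indeed, $t[gw]$ equals $s$ or is adjacent to it, by the triangle condition. So its color lies in $\lambda_s(\cB)$. The first tag of this color is $\lambda_t(w)_g=\lambda_s(1)_g=\lambda_s(g)_1$, and (ii) gives~\eqref{eq:compose}.

In particular $(t[g])[g^{-1}]=t$ whenever $t$ and $t[g]$ are good. For each generator $g$, the map $t\mapsto t[g]$ is thus injective on the set of such $t$. Extend it to a permutation. In the resulting action, $gt=t[g]$ for all $g\in G$ whenever $t$ and $t[g]$ are good. If $t$ and all its neighbors are good, induction with~\eqref{eq:compose} gives $wt=t[w]$ for all $w\in\cB$, so $t$ passes by (iii). We may therefore take $\gamma$ to be $\gamma_0$ divided by the number of colors.
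\end{IEEEproof}

\subsection{Sizes and Star Frequencies}
The construction has integer parameters $\Lambda\le\Gamma$, $\ell_0$ and $K$, with $K$ a multiple of three. They are fixed in Section~\ref{sec:converse}. Put
\[
\delta=1/K,\qquad \ell=K\ell_0 .
\]

A \emph{label} is an ordered pair $p=(c,c')$ of distinct colors, and $\bar p=(c',c)$. Number the $D$ labels by $i(p)\in\{0,\dots,D-1\}$ and set
\[
m_p=\Gamma\big((2D+1)^D+(2D+1)^{i(p)}\big).
\]
For any set $\mathcal A$ of labels and nonnegative integers $n_p$,
\begin{equation}
\sum_p n_pm_p=\sum_{p\in\mathcal A}m_p\ \Longrightarrow\ n_p=\one\{p\in\mathcal A\}.\label{eq:unique}
\end{equation}
To see this, note that the equality forces $\sum_pn_p\le2D$. Then divide by $\Gamma$ and compare the last $D$ digits in base $2D+1$.

For a color set $e$, let $k_e=\Lambda$ if $|e|=2$ and $k_e=1$ if $|e|=3$. The \emph{ports} of a star $\sigma$ with center $c$ are the labels $(c,c')$ with $\{c,c'\}\in\sigma$. With $p$ ranging over these ports, define
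\begin{align*}
m_\sigma&=\sum_pm_p,& \alpha_\sigma&=\sum_pm_{\bar p},\\
k_\sigma&=\sum_{e\in\sigma}k_e,& \theta_\sigma&=\sum_{e\in\sigma}k_e/|e|.
\end{align*}
A distribution $\mu$ on $\Sigma$ is \emph{balanced} if, for every label $p$, the labels $p$ and $\bar p$ are equally likely to be ports. The star frequencies of a colored complex with all stars in $\Sigma$ are balanced. For balanced $\mu$ write
\[
\bar m=\E m_\sigma=\E\alpha_\sigma,\qquad \bar k=\E k_\sigma,\qquad\theta=\E\theta_\sigma .
\]

The balanced distributions form a rational polytope. Compute its vertices $\nu_1,\dots,\nu_v$. Our list has one channel for each $\mu$ proportional to $\sum_in_i\nu_i$, with integers $0\le n_i\le vK$ not all zero. (If the polytope is empty, so is the list.) Rounding convex coefficients up to multiples of $1/(vK)$ shows that, for every balanced $\mu^*$, some listed $\mu$ satisfies
\begin{equation}
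\mu\ge(1-\delta)\mu^*\quad\text{coordinatewise}.\label{eq:net}
\end{equation}

\subsection{The Channel}
\subsubsection{State} We take $S=(\sigma,q,a)$ with $\sigma\sim\mu$. Given $\sigma$, there is a password $q_e$ of $\ell k_e$ bits for each $e\in\sigma$, and a payload $a_p$ of $\ell m_{\bar p}$ bits for each port $p$. All these bits are independent and uniform. The \emph{lock} of the port $p=(c,c')$ is $q_{[p]}=(q_e:c'\in e\in\sigma)$.

\subsubsection{Input} The input consists of a string $x_p$ of $\ell m_p$ bits for each label $p$, and a string $x_0$ of $\lceil\ell(\bar k-\theta+\delta\bar m)\rceil$ bits.

\subsubsection{Noise} For every star in $\Sigma$ and each of its ports $p$, the channel draws an independent, uniformly random function from lock values to strings of $\ell m_p$ bits. Let $h$ be the collection of these functions. For the ports of the actual star, the mailbox outputs are
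\[
y_p=x_p\oplus h_{\sigma,p}(q_{[p]}).
\]
Independently, the letter is probed with probability $\delta$.

\subsubsection{Outputs} The receiver observes
\[
Y=\begin{cases}(0,\sigma,x_0,h,(y_p)_p),&\text{if not probed},\\
(1,\sigma,x_0,h,q,a),&\text{if probed}.\end{cases}
\]
The output $Z$ is obtained from $Y$ by deleting $a$.

This channel is in $\cD$. Given $Z$, only the payloads of a probed letter are unknown. Taking $X$ independent of $S$ in~\eqref{eq:ub} therefore gives
\[
R^+=\delta\ell\bar m=\ell_0\bar m.
\]

In a block of $n$ letters, $P$ denotes the set of probed letters and $h$ denotes all the functions drawn. A mailbox is a pair $j=(t,p)$, where $p$ is a port of $\sigma_t$, and its size is $m_j=m_p$. We write $\alpha_t=\alpha_{\sigma_t}$. The color of letter $t$ is the center of $\sigma_t$.

\section{Achievability: Proof of Theorem~\ref{thm:main}(a)}
Suppose $\TM$ halts. Take the complex of Lemma~\ref{lem:stars}, let $\mu^*$ be its star frequencies, and choose $\mu$ as in~\eqref{eq:net}. We apply~\eqref{eq:msg} to the $n$-fold product channel, for one large $n$.

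\subsubsection{Choice of auxiliary variable}
As a function of $\sigma^n$, assemble the letters into disjoint copies of the complex, so that each letter used occupies a vertex with its own star. By the law of large numbers, at most $2\delta n$ letters are left out on average. Let $X^n$ be uniform and independent of $S^n$. Let $U$ consist of
\begin{itemize}
\item $\sigma^n$ and $x_0^n$;
\item for each edge or triangle of a copy, with color set $e$, the $|e|-1$ differences between one of its passwords $q_{t,e}$ and the others;
\item $x_{s,\bar p}\oplus a_{t,p}$, whenever $s$ is the neighbor of $t$ through port $p$.
\end{itemize}

\subsubsection{Rate analysis}
The differences have expected total length at most $n\ell(\bar k-\theta)$. Given $\sigma^n$, the rest of $U$ is independent of $S^n$. Since $Y^n$ contains $\sigma^n$ and $x_0^n$,
\[
I(U;Y^n)-I(U;S^n)\ge n\ell\delta\bar m=nR^+.
\]

Suppose $t$ is probed and its neighbor $s$ through port $p$ is not. The lock of $(s,\bar p)$ consists of the passwords of the simplices that contain both $s$ and $t$. It is therefore determined by $U$ and the passwords of $t$. Hence $(U,Z^n)$ determines $x_{s,\bar p}$, and then $a_{t,p}$. With $\alpha_{\max}=\max_\sigma\alpha_\sigma$, it follows that $H(a_P|U,Z^n)\le3n\delta^2\ell\alpha_{\max}$. Also $H(a_P|Z^n)=nR^+$. By degradedness,
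\begin{align*}
I(U;Y^n)-I(U;Z^n)&=I(U;a_P|Z^n)\\&\ge n(R^+-3\delta\ell_0\alpha_{\max}).
\end{align*}
Thus $\Cm\ge R^+-1/A$ provided that
\begin{equation}
K\ge3A\ell_0\alpha_{\max}.\label{eq:Kcond}
\end{equation}

\section{Converse: Proof of Theorem~\ref{thm:main}(b)}\label{sec:converse}
Fix any balanced $\mu$ and suppose that a key rate above $R^+-A$ is achievable. We construct a colored complex in which less than a fraction $\gamma$ of the stars lie outside $\Sigma$. By Lemma~\ref{lem:stars}, this implies that $\TM$ halts.

The argument uses one further integer parameter $L$. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the constants $C_1,C_2,C_3\ge1$, are computable from the color set and $\Sigma$. They do not depend on $\mu$, $n$, $A$ or the parameters.

\subsection{Two Auxiliary Lemmas}
The first lemma says that separately hashed variables split into a decodable part and a part whose hashes look uniform. It combines the usual binning and hashing arguments~\cite{sw,ill}; a similar dichotomy for random codes underlies~\cite{bek}.

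\begin{lemma}\label{lem:hash}
Let $W=(W_1,\dots,W_N)$ be finite-valued. Let $g_1,\dots,g_N$ be random maps, independent of each other and of $W$. Suppose $g_j$ has $b_j$ output bits and $\Pr(g_j(w)=g_j(w'))\le2^{-b_j}$ for $w\ne w'$. Put $y_j=g_j(W_j)$ and $b(J)=\sum_{j\in J}b_j$. There is a set $J=J(W)$ such that
\begin{align}
H(W_J|y_J,J,g)&\le N,\label{eq:dec}\\
H(y_{J^c}|W_J,J,g)&\ge\E\,b(J^c)-2N.\label{eq:unif}
\end{align}
\end{lemma}
\begin{IEEEproof}
For each realization $w$, let $J$ minimize $-\log p(w_J)-b(J)$, where $p$ denotes the marginals of the law of $W$. Then
\begin{align}
p(w_{J\setminus I}|w_I)&\ge2^{-b(J\setminus I)},&& I\subseteq J,\label{eq:in}\\
p(w_I|w_J)&\le2^{-b(I)},&& I\subseteq J^c.\label{eq:out}
\end{align}

Given $J$, list all $\tilde w_J$ of positive probability that satisfy~\eqref{eq:in}. The list contains $w_J$. At most $2^{b(J\setminus I)}$ of its members agree with $w_J$ exactly on $I$, and each of these has the same hashes as $w_J$ with probability at most $2^{-b(J\setminus I)}$. So on average at most $2^N$ members are consistent with $y_J$. Jensen's inequality gives~\eqref{eq:dec}.

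Next fix $w$, and hence $J$. Let $\phi(w,g)$ be the probability that $\tilde w\sim p(\cdot|w_J)$ has the same hashes as $w$ on $J^c$. Splitting according to where $\tilde w$ agrees with $w$ and using~\eqref{eq:out} gives $\E_g\phi\le2^{N-b(J^c)}$. Let $\rho(w)$ be the probability that $J(\tilde w)=J$. The conditional probability of the observed $y_{J^c}$ given $(W_J,J,g)$ is at most $\phi/\rho$. Each possible value of $J$ contributes at most one to $\E[1/\rho(W)]$, so this expectation is at most $2^N$. Two applications of Jensen's inequality give~\eqref{eq:unif}.
\end{IEEEproof}

A \emph{random partition} $Q_0,\dots,Q_{K-1}$ assigns each of the $n$ letters to a uniformly random class, independently. The second lemma uses the Friedgut--Kalai--Naor theorem~\cite{fkn} in its biased form~\cite{jow}: under the Bernoulli$(1/3)$ product measure, a Boolean function with Fourier weight at most $\eps$ above degree one differs from some Boolean function of one coordinate with probability $O(\eps)$. The way we use it resembles Kalai's proof of Arrow's theorem~\cite{kalai}. We need a constant that does not depend on $K$.

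\begin{lemma}\label{lem:dict}
Let $f$ map sets of letters to $\{0,1\}$ and put $\eps=\Pr(\sum_if(Q_i)\ne1)$. There is a letter $s$ such that
\[
\min\big\{1,\;K\Pr\big(f(Q_0)\ne\one\{s\in Q_0\}\big)\big\}=O(\eps),
\]
with an absolute constant.
\end{lemma}
\begin{IEEEproof}
We may assume that $\eps$ is below a small absolute constant. Divide the classes into three equal groups, with unions $B_1,B_2,B_3$. Let $\Psi_r$ be the maximum of $f$ over the classes in group $r$, and let $\psi(B_r)=\E[\Psi_r|B_r]$. Given the three unions, the $\Psi_r$ are independent. The indicators of $t\in B_1$ and $t\in B_2$ have correlation $-1/2$. Writing $\omega_d$ for the Fourier weight of $\psi$ in degree $d$, we obtain
\begin{multline*}
4\eps\ge\E\Big(\sum_r\Psi_r-1\Big)^2=3\E[\psi(1-\psi)]+(3\E\psi-1)^2\\
+\sum_{d\ge1}\big(3+6(-\tfrac12)^d\big)\omega_d .
\end{multline*}
The coefficient of $\omega_d$ is zero for $d=1$ and at least $9/4$ for $d\ge2$. Rounding $\psi$ to $\{0,1\}$ thus changes it by $O(\eps)$ in $L^1$ and leaves weight $O(\eps)$ above degree one. Since $\E\psi$ is close to $1/3$, the cited theorem yields a letter $s$ with
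\begin{equation}
\Pr(\Psi_1\ne\one\{s\in B_1\})=O(\eps).\label{eq:dense}
\end{equation}

Let $N'=\sum_if(Q_i\setminus\{s\})$, summed over the first group, and let $u=\E f(Q_0\setminus\{s\})$. Then
\[
\Pr(N'>0)=\Pr(\Psi_1=1\mid s\notin B_1)=O(\eps).
\]
Membership indicators of two classes have correlation $-1/(K-1)$. By Fourier expansion, two terms of $N'$ therefore have covariance at most $u/(K-1)^2$. So $\operatorname{Var}N'\le2\E N'$ and $\Pr(N'>0)\ge\E N'/(\E N'+2)$. It follows that $Ku=3\E N'=O(\eps)$. This bounds the errors with $s\notin Q_0$.

Finally, if $s\in Q_i$ and $f(Q_i)=0$ for a class in the first group, then $\Psi_1=0$ or $N'>0$. These $K/3$ events are disjoint. By~\eqref{eq:dense}, $K\Pr(s\in Q_0,f(Q_0)=0)=O(\eps)$.
\end{IEEEproof}

\subsection{Entropy Constraints on the Code}
Take a code of large length $n$. Put
\[
V=(\kappa,M,\sigma^n,x_0^n),\qquad \omega=(V,S^n).
\]
Then $\omega$ determines $X^n$, and $\omega$, $h$ and $P$ are independent. Secrecy and Fano's inequality give
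\[
H(\kappa)-o(n)\le I(\kappa;Y^n|Z^n)\le nR^+-H(a_P|Z^n,V).
\]
Since the rate exceeds $R^+-A$, for large $n$ we have
\begin{equation}
H(a_P|Z^n,V)\le nA.\label{eq:sat}
\end{equation}

Given $(M,\sigma^n,h,P)$, the state has entropy $n\ell(\bar k+\bar m)$. The remaining part of $Y^n$ has expected length at most
\[
n\ell\big[\bar k-\theta+\delta\bar m+(1-\delta)\bar m+\delta(\bar k+\bar m)\big]+n .
\]
Subtracting, and using $H(\kappa|Y^n)=o(n)$, we get for large $n$
\begin{equation}
H(S^n|Y^n,V)\ge n\ell\big(\theta-O(\Gamma\delta)\big)-2n.\label{eq:resid}
\end{equation}

For each mailbox $j$, let $w_j$ consist of its input and its lock. We define $y_j$ whether or not the letter is probed. The map $w_j\mapsto y_j$ meets the hypothesis of Lemma~\ref{lem:hash} with $b_j=\ell m_j$. Apply that lemma to the mailboxes of the unprobed letters, conditionally on each value of $(P,V,S_P)$. This defines a set $J(P)$ of mailboxes for every possible $P$. It depends on $\omega$ but not on $h$. We write $J^c$ for its complement among the mailboxes of unprobed letters.

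There are at most $Dn$ mailboxes. By~\eqref{eq:unif},
\[
I(a_P;y_{J^c}\mid q_P,y_J,P,J,V,h)\le2Dn.
\]
Together with~\eqref{eq:sat} and~\eqref{eq:dec}, this gives
\begin{equation}
H(a_P,w_J\mid q_P,y_J,P,J,V,h)\le(A+3D)n.\label{eq:rule}
\end{equation}

\subsection{A Bound for Every Probing Schedule}
Inequality~\eqref{eq:rule} can be used repeatedly, with hypothetical probe sets, to describe the state. A \emph{schedule} is a sequence of at most $LK$ random sets $P_0,P_1,\dots$ with two properties. Each $P_i$ is independent of $\omega$ and distributed as $P$. Also, $h$ is independent of $(\omega,P_0,P_1,\dots)$. The \emph{joint} law of the sets may depend on $\omega$.

Put $J_i=J(P_i)$. A letter is \emph{missed} if it is in no $P_i$. A mailbox is \emph{idle} if it is in no $J_i$. A password of letter $t$ is \emph{free} if, for some $i$ with $t\notin P_0\cup\dots\cup P_i$, it is part of the lock of a mailbox in $J_i$. Otherwise it is \emph{charged}. We use $k(\cdot)$, $\alpha(\cdot)$ and $m(\cdot)$ for total sizes of sets of passwords, letters and mailboxes.

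\begin{lemma}\label{lem:sched}
There is $\eps_0=O(\Gamma\delta+LA/\ell_0)$, with $\eps_0\ge\delta$, such that every schedule satisfies
\[
\E\big[k(\mathrm{charged})+\alpha(\mathrm{missed})-m(\mathrm{idle})\big]\ge n(\theta-\eps_0).
\]
\end{lemma}
\begin{IEEEproof}
Write $\lesssim$ for inequality up to $O(LKAn)$ bits. Let $\cF$ consist of $V$, $h$ and all the sets $P_i,J_i$. These sets can be specified with $O(LKn)$ bits. Regard $P_0$ as the actual probe set. Since $(S^n,\cF)$ determines every $y_j$, Lemma~\ref{lem:hash} gives
\begin{align}
H(S^n|Y^n,V)&\lesssim H(S^n|\cF,S_{P_0},w_{J_0},y_{J_0^c})\notag\\
&\lesssim H(S^n|\cF,S_{P_0},w_{J_0})-\ell\,\E m(J_0^c).\label{eq:first}
\end{align}

We bound the last entropy by the chain rule. At step $i\ge1$, assume that the earlier $S_{P_{i'}}$ and $w_{J_{i'}}$ are known. Write down the passwords in $q_{P_i}$ that are not yet known, and the $y_j$ for those $j\in J_i$ that lie in no earlier $J_{i'}$. The other entries of $y_{J_i}$ can be computed. Because $(\omega,h,P_i)$ has the law of $(\omega,h,P)$, inequality~\eqref{eq:rule} shows that $(a_{P_i},w_{J_i})$ then has conditional entropy at most $(A+3D)n$. After the last step, write down the payloads and unknown passwords of the missed letters.

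Only charged passwords are written down, and all lengths are determined by $\cF$. Thus the last entropy in~\eqref{eq:first} is
\[
\lesssim\ell\,\E\Big[k(\mathrm{charged})+\alpha(\mathrm{missed})+m\Big(\bigcup_iJ_i\setminus J_0\Big)\Big].
\]
Now $m(\bigcup_iJ_i\setminus J_0)-m(J_0^c)$ equals the size of the mailboxes of $P_0$ minus $m(\mathrm{idle})$. The former has mean $n\delta\bar m$. Combine these facts with~\eqref{eq:resid} and divide by $\ell=K\ell_0$.
\end{IEEEproof}

The parameters will ensure $\eps_0\le1$. Below, $(Q_i)$ is a random partition independent of $(\omega,h)$.

For each $\omega$ and each mailbox $j$, apply Lemma~\ref{lem:dict} to $f_j(Q)=\one\{j\in J(Q)\}$. Denote the resulting $\eps$ by $\eps_j$, and call the resulting letter the \emph{owner} $\pi(j)$. Put
\[
d=\frac1n\,\E\sum_j\eps_j,\qquad d'=d+\Lambda/\Gamma .
\]
Mailbox $j$ \emph{errs} in a schedule if $f_j(P_i)\ne\one\{\pi(j)\in P_i\}$ for some $i$. Given $\omega$, this has probability $O(L\eps_j)$. If the schedule has only $K$ sets, the probability is $O(\eps_j)$.

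We now apply Lemma~\ref{lem:sched} to three schedules.

\subsection{The Colors of the Owners}
The \emph{load} of letter $s$ is $\ld(s)=\sum_{j:\pi(j)=s}m_j$. Let $T=\{s:\ld(s)>\alpha_s\}$, and use
\[
P_i=(Q_i\setminus T)\cup(Q_0\cap T),\qquad 0\le i<K.
\]
Given $\omega$, each $P_i$ contains the letters independently with probability $\delta$, so this is a schedule. The missed letters are $T\setminus Q_0$. A mailbox with a missed owner is idle unless it errs. Lemma~\ref{lem:sched} therefore gives
\[
(1-\delta)\,\E\sum_s(\ld(s)-\alpha_s)^+\le n\big(\bar k+1+O(\Gamma d)\big).
\]
By balance, $\E\sum_s\ld(s)=n\bar m=\E\sum_s\alpha_s$. Hence
\begin{equation}
\E\sum_s|\ld(s)-\alpha_s|=O(n\Gamma d').\label{eq:load}
\end{equation}

Call $s$ \emph{exact} if $\ld(s)=\alpha_s$. Call $t$ \emph{regular} if $t$ and the owners of all its mailboxes are exact. An inexact letter has $|\ld(s)-\alpha_s|\ge\Gamma$, and it owns $O(|\ld(s)-\alpha_s|/\Gamma)$ mailboxes. By~\eqref{eq:load},
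\begin{equation}
\E\,\#\{\text{irregular letters}\}=O(nd').\label{eq:irreg}
\end{equation}

By~\eqref{eq:unique}, an exact letter owns one mailbox of label $\bar p$ for each of its ports $p$, and no others. So an exact owner of a mailbox of label $(c,c')$ has color $c'$. For regular $t$ of color $c$ and $e\in\sigma_t$, define
\[
E(t,e)=\{t\}\cup\{\pi(t,(c,c')):c'\in e\setminus\{c\}\}.
\]
This is a set of $|e|$ exact letters whose color set is $e$.

\subsection{Owners Are Almost Always Decisive}
Now use $P_i=Q_i$, which misses no letter. Let $N_j=\{i:f_j(Q_i)=1\}$. For a password $q_{t,e}$, let $N_{t,e}$ be the union of the $N_j$ over the mailboxes whose locks contain it. This set does not contain the class of $t$. The password is charged exactly when the class of $t$ precedes all of $N_{t,e}$. Since the classes are exchangeable given $\omega$, this has probability $\E[1/(1+|N_{t,e}|)\mid\omega]$.

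A password with $|e|=2$ belongs to exactly one mailbox $j$, and $m_j\ge\Lambda$. Given $\omega$, the two together contribute
\[
\E\Big[\frac{\Lambda}{1+|N_j|}-m_j\one\{N_j=\emptyset\}\,\Big|\,\omega\Big]\le\frac\Lambda2-\frac{\Lambda\eps_j}6
\]
to the left side of Lemma~\ref{lem:sched}.

A password with $|e|=3$ belongs to two mailboxes $j,j'$. If $t$ is regular, their owners are distinct. Then $|N_{t,e}|=2$ unless a mailbox errs or the owners fall in the same class. The contribution is thus at most $1/3+\delta+O(\eps_j+\eps_{j'})$. If $t$ is irregular, it is at most one.

Summing and using~\eqref{eq:irreg}, we obtain
\[
\theta-\eps_0\le\theta-\Lambda d/6+C_1(d+\Lambda/\Gamma+\delta).
\]
Fix an integer $\Lambda\ge6(C_1+1)$. It depends only on the color set and $\Sigma$, so from now on we absorb it into the constants. We conclude that
\begin{equation}
d'=O(\eps_0+1/\Gamma).\label{eq:dsmall}
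\end{equation}

\subsection{Edges and Triangles Close Up}
For an assignment $\tau$ of levels in $\{1,\dots,L\}$ to the letters, define
\[
\mathrm{cost}(\tau)=\sum_{t\ \mathrm{regular}}\ \sum_{e\in\sigma_t}k_e\,\one\Big\{\tau(t)=\min_{s\in E(t,e)}\tau(s)\Big\}.
\]

\subsubsection{Lower bound on the cost}
Let $\tau$ be a minimizer, chosen as a function of $\omega$. Use the schedule that starts with $Q_0$ and continues with
\[
\big(Q_i\cap\tau^{-1}(b)\big)\cup\big(Q_0\setminus\tau^{-1}(b)\big)
\]
for $1\le b\le L$ and $1\le i<K$, in lexicographic order of $(b,i)$. No letter is missed. A letter outside $Q_0$ first appears after every letter of smaller level. So a password of $t$ that is not counted in the cost is free, unless $t$ is irregular, $t\in Q_0$, or a mailbox of $t$ errs. Lemma~\ref{lem:sched} and~\eqref{eq:dsmall} give
\begin{equation}
\E\min_\tau\mathrm{cost}(\tau)\ge n\theta-O\big(nL(\eps_0+1/\Gamma)\big).\label{eq:costlb}
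\end{equation}

\subsubsection{Upper bound on the cost}
Fix $\omega$. Call each set $E(t,e)$ a \emph{cell}, and say that $t$ \emph{claims} it. A cell $E$ determines $e$ through its colors, so we may write $k_E=k_e$. A cell is \emph{complete} if all its members claim it, and \emph{broken} otherwise. Let $\beta$ be the number of broken cells. Every letter lies in $O(1)$ cells, because an exact letter owns at most $D$ mailboxes.

In each broken cell choose a member $t$ that claims it and a member $s$ that does not. Let $N(s,t)$ be the union of the cells containing $s$ or $t$. It has at most $C_2$ elements. Suppose the levels on $N(s,t)$ are distinct and $s,t$ are consecutive in the induced order. Exchanging the levels of $s$ and $t$ then changes the cost only through cells containing both. The cost with $t$ first minus the cost with $s$ first is
\[
\sum_Ek_E\big(\one\{t\text{ claims }E\}-\one\{s\text{ claims }E\}\big),
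\]
summed over the cells $E\supseteq\{s,t\}$ whose third member, if any, comes after $s$ and $t$.

Let $\Delta$ be this difference when $s,t$ come last. If the broken cell is $\{s,t\}$, then $\Delta=\Lambda$. If it is $\{r,s,t\}$, moving $r$ to the end changes the difference to $\Delta+1$. In either case some order gives a nonzero integer. Hence there is an order of $N(s,t)$ for which the exchange lowers the cost by at least one.

Select greedily $\Omega(\beta)$ broken cells whose sets $N(s,t)$ are disjoint. Draw all levels independently and uniformly. By symmetry, and allowing for ties, the expected cost is at most $\sum_t\theta_{\sigma_t}+O(n/L)$. If $L\ge C_2$, each selected set has distinct levels in its favorable order with probability at least $C_2^{-C_2}$. Perform the exchange whenever this happens. Different exchanges affect different cells, so the savings add. Therefore
\begin{equation}
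\min_\tau\mathrm{cost}(\tau)\le\sum_t\theta_{\sigma_t}+O(n/L)-\Omega(\beta).\label{eq:costub}
\end{equation}
Comparing~\eqref{eq:costlb} and~\eqref{eq:costub} yields
\begin{equation}
\E\beta=O\big(n/L+nL(\eps_0+1/\Gamma)\big).\label{eq:broken}
\end{equation}

\subsection{Completing the Proof}
Take the letters as vertices and the complete cells as edges and triangles. A letter that claims a triangle also claims its two edges at that letter, so every edge of a complete triangle is complete. The complete edges at a letter are all claimed by it, so the letter and its neighbors have distinct colors. We have therefore built a colored complex.

A regular letter $t$ that lies in no broken cell has star $\sigma_t\in\Sigma$ in this complex. By~\eqref{eq:irreg}, \eqref{eq:dsmall} and~\eqref{eq:broken}, the expected fraction of vertices with stars outside $\Sigma$ is at most
\begin{equation}
C_3\big(1/L+L/\Gamma+L\eps_0\big).\label{eq:final}
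\end{equation}

We have already fixed $\Lambda$. Choose $L\ge C_2$ with $C_3/L<\gamma/3$. Then choose $\Gamma\ge\Lambda$ with $C_3L/\Gamma<\gamma/3$. Finally choose $\ell_0$, and after it $K$, so large that $C_3L\eps_0<\gamma/3$ and~\eqref{eq:Kcond} holds. These choices are computable from $\TM$ and $A$, and they do not depend on $\mu$.

With these choices~\eqref{eq:final} is less than $\gamma$. Some realization of $\omega$ thus gives a complex in which less than a fraction $\gamma$ of the stars lie outside $\Sigma$, and $\TM$ halts. This proves part (b) and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
We have shown that the secret-key and secret-message capacities of finite-alphabet wiretap channels with noncausal transmitter state information cannot be approximated to any fixed additive accuracy, even when the eavesdropper's output is a function of the receiver's. The obstruction is that the sender can use its knowledge of the whole state sequence to link channel uses together, and the best pattern of links can encode a halting problem.

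The result concerns the class $\cD$ as a whole. It does not exhibit a single channel whose capacity is an uncomputable number, and it does not apply to Gaussian channels or to causal state information. It also leaves open whether the capacity of degraded channels can be approximated to within a constant factor, and how small the alphabets can be made.

\end{document}
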